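# On the Piece Elimination Theorem for Bandit Fixed-Confidence Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The piece elimination theorem of Tirinzoni and Degenne bounds the expected time at which an adaptive identification algorithm discards each part of the alternative set. We give a short, self-contained proof that uses only the triangle inequality and a count of rounds. The argument yields somewhat more than the original: (1) the bounds hold pathwise and for all pieces at once, up to one random variable of mean below 2, and (2) a factor 4 disappears from the overhead of selective elimination. A second use of the triangle inequality extends the result to elimination in the sampling rule.

## 1 Introduction

In fixed-confidence identification, a learner samples the arms of a bandit until it can answer a question about their means with error probability at most $\delta$. One family of algorithms discards candidate answers one after another [2, 5]. Another revises its allocation at every round and stops when a single log-likelihood ratio (LLR) test excludes all competing answers [3, 4, 8].

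Tirinzoni and Degenne [1] combine the two by cutting the alternative set into pieces that are tested separately. Their central guarantee is the *piece elimination theorem* [1, Theorem 2.6], which bounds the expected lifetime of each piece. They then extend it to sampling rules that ignore discarded pieces [1, Theorem 3.2]. Lin et al. [7] have since analyzed a similar procedure for finitely many hypotheses, where they bound the overall stopping time. We know of no other proof of the piece elimination theorem.

The original proof starts from six statements on likelihood ratios, obtained through Bregman divergences and convex conjugation [1, C.2–C.7]. It adds two lemmas on the stopping rules [1, D.3–D.4] and an expectation bound from [6], and then treats three stopping rules in turn.

In this paper, we replace these steps by one lemma with a two-line proof, followed by a count. There are three simplifications.

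1. The LLR is a squared distance, so the six statements reduce to the triangle inequality.
2. Selective elimination needs the empirical answer to be correct. In [1], this is derived by analyzing an auxiliary LLR test at level $1/t^2$. No test is needed: an estimate that is closer to the true parameter than every alternative is not an alternative. This also removes the factor 4.
3. A piece survives a round only if a deterministic inequality or a concentration event fails at that round. Counting such rounds handles all stopping rules together.

Several ingredients are borrowed. The concentration events, the remark that the empirical proportions are nearly optimal, and the idea in Section 3 of looking at the closest piece all come from [1]. Lemma C.7 of [1] is equivalent to the triangle inequality, which that paper also uses directly in its Appendix E. The picture of a confidence region around the true parameter shrinking into the region of the correct answer appears in [5, Section 3]. Our count is a pathwise form of the usual tail-sum argument [4, Lemma 1]. Our proofs do not invoke any of these results.

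### 1.1 Identification in Gaussian linear bandits

We work in the setting of [1, Theorem 2.6]. There are $K$ arms with known features $\phi_k\in\mathbb R^d$, and an unknown parameter $\theta\in\mathbb R^d$. At round $t\ge1$, a *sampling rule* chooses $k_t$ from the past and observes $X_t\sim\mathcal N(\phi_{k_t}^\top\theta,1)$. Let $N_t$ be the vector of pull counts after $t$ rounds, so that $N_t/t$ lies in the simplex $\Delta_K$.

A known map $i^\star$ from $\mathbb R^d$ to a finite set gives the correct answer for each parameter. The *alternative* to an answer $i$ is $\Lambda(i):=\{\lambda: i^\star(\lambda)\neq i\}$, and we write $\Lambda:=\Lambda(i^\star(\theta))$. For $S\subseteq\mathbb R^d$ and $\omega\in\mathbb R_{\ge0}^K$, let

$$
H_S(\omega):=\inf_{\lambda\in S}\ \frac12\sum_{k=1}^K\omega^k\big(\phi_k^\top(\lambda-\theta)\big)^2,
\qquad
H^\star:=\max_{\omega\in\Delta_K}H_\Lambda(\omega).
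$$

We suppose $0<H^\star<\infty$. The seminorm defined by $\|x\|_t^2:=\frac12\sum_{s\le t}(\phi_{k_s}^\top x)^2$ is nondecreasing in $t$. The information collected against $S$ is its squared distance from $\theta$:

$$
H_S(N_t)=\inf_{\lambda\in S}\|\lambda-\theta\|_t^2. \tag{1}
$$

### 1.2 Log-likelihood ratio tests

Let $\hat\theta_t$ be any maximum likelihood (that is, least-squares) estimate after $t$ rounds, and let $L_t(\lambda)$ be the LLR of $\hat\theta_t$ against $\lambda$. The normal equations $\sum_{s\le t}(X_s-\phi_{k_s}^\top\hat\theta_t)\phi_{k_s}=0$ give

$$
L_t(\lambda)=\frac12\sum_{s\le t}\Big[(X_s-\phi_{k_s}^\top\lambda)^2-(X_s-\phi_{k_s}^\top\hat\theta_t)^2\Big]=\|\lambda-\hat\theta_t\|_t^2. \tag{2}
$$

The design matrix need not be invertible. We fix positive thresholds $\beta_{t,\delta}$, nondecreasing in $t$, such that for every $\delta\in(0,1]$,

$$
\mathbb P\big(\exists t\ge1: L_t(\theta)\ge\beta_{t,\delta}\big)\le\delta. \tag{3}
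$$

A set $S$ is *rejected* at round $t$ if $\inf_{\lambda\in S}L_t(\lambda)\ge\beta_{t,\delta}$. The LLR stopping time $\tau_{\mathrm{llr}}$ is the first round at which $\Lambda(i^\star(\hat\theta_t))$ is rejected. Finally, let

$$
a_t:=\sqrt{\beta_{t,\delta}},\qquad b_t:=\sqrt{\beta_{t,1/t^2}},\qquad E_t:=\big\{\forall s\le t: L_s(\theta)<b_t^2\big\}.
$$

By (3) and monotonicity, $\mathbb P(E_t^c)\le1/t^2$. Monotonicity is used tacitly for the same bound in [1]. That paper defines $E_t$ with a weak inequality, so the assumptions below are implied by the ones it makes.

## 2 Elimination in the stopping rule

We recall the rules of [1]. Each alternative is a finite union of *pieces*, $\Lambda(i)=\bigcup_{p\in\mathcal P(i)}\Lambda_p(i)$. In best-arm identification, for instance, there is one half-space for each competitor of arm $i$. For the answer $i^\star(\theta)$ we write $\mathcal P$, $\Lambda_p$ and $H_p:=H_{\Lambda_p}$.

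All pieces are initially active. At round $t$, *full elimination* tests the active pieces of every answer, while *selective elimination* tests only those of the empirical answer $i^\star(\hat\theta_t)$. A piece that is tested and rejected is eliminated permanently. The algorithm stops once some answer has no active piece, and returns that answer.

Let $\tau_p$ be the round at which $p\in\mathcal P$ is eliminated. We define it on the run in which sampling and testing continue indefinitely. Truncating it at the stopping time would only make it smaller.

### 2.1 Elimination time of the pieces

**Assumption 2.1** (Low information regret [1, Assumption 2.5]). *There is a sub-linear function $R\ge0$, which may depend on $\theta$, such that for every $t$, on $E_t$,*

$$
H_\Lambda(N_t)\ge tH^\star-R(t). \tag{4}
$$

The rate at which nearly optimal proportions are guaranteed to collect information against piece $p$ is

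$$
h_p(t):=\inf\big\{H_p(\omega):\ \omega\in\Delta_K,\ H_\Lambda(\omega)\ge H^\star-R(t)/t\big\}.
$$

**Theorem 2.2** (Piece elimination). *Under Assumption 2.1, consider the conditions*

$$
t\ge\frac{(a_t+b_t)^2+R(t)}{H^\star}, \tag{5}
$$

$$
t\ge\max\left\{\frac{(a_t+b_t)^2}{h_p(t)},\ G(t)\right\}, \tag{6}
$$

*where $G(t)=0$ for full elimination and $G(t)=(b_t^2+R(t))/H^\star$ for selective elimination. Let $n$, $n_p$ and $Z$ be the numbers of rounds $t\ge1$ at which (5), (6) and $E_t$ fail, respectively. Then $\mathbb E[Z]\le\pi^2/6$ and, almost surely, for all $p\in\mathcal P$,*

$$
\tau_{\mathrm{llr}}\le1+n+Z,\qquad \tau_p\le1+\min\{n_p,n\}+Z. \tag{7}
$$

*In particular, if $\bar t$ and $\bar t_p$ are the first integers from which (5) and (6) hold, then*

$$
\mathbb E[\tau_{\mathrm{llr}}]\le\bar t+2,\qquad \mathbb E[\tau_p]\le\min\{\bar t_p,\bar t\}+2. \tag{8}
$$

The proof is in Appendix A. Informally, on $E_t$ the estimate lies within $b_t$ of $\theta$, so every point that the test does not reject lies within $a_t+b_t$ of $\theta$. Condition (5) pushes all of $\Lambda$ out of the larger ball. Condition (6) pushes $\Lambda_p$ out of the larger ball and, for selective elimination, $\Lambda$ out of the smaller one.

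The bounds (8) are those of [1, Theorem 2.6], except that $G$ has $4b_t^2$ there in place of $b_t^2$. Our $\bar t_p$ is therefore never larger. Moreover, $t\,h_p(t)\ge tH^\star-R(t)$ because $H_p\ge H_\Lambda$. Hence (5) implies (6), and $\bar t_p\le\bar t$ under both elimination rules.

The direct treatment of the empirical answer also repairs a step of the original argument. Inequality (b) in the proof of [1, Lemma D.4] bounds the distance from $\theta$ to $\Lambda(i^\star(\hat\theta_t))$ from below by its distance to $\Lambda$. However, the former is zero whenever the empirical answer is wrong. The conclusion of that lemma is true, and follows from (4) and Lemma A.1(i).

### 2.2 An example

In [1], $\bar t$ and $\bar t_p$ are described as the first integers satisfying the respective inequalities. This agrees with our wording whenever the inequalities stay true once they are met. In general one must read "first integer from which": the proof in [1] also controls only the rounds at which the inequality holds, and the following example shows that the other reading is false.

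Take best-arm identification with $d=1$, $\phi_1=1$, $\phi_2=0$ and $\theta=1$. Then $\Lambda=(-\infty,0)$ is a single piece, $H_\Lambda(N_t)=N_t^1/2$ and $H^\star=1/2$. The threshold $\beta_{t,\delta}=\log(4t^2/\delta)$ satisfies (3), by the Gaussian tail bound and a union bound over the number of pulls of arm 1.

Let $T$ be the first integer with $T/2\ge(a_T+b_T)^2$. Pull arm 2 at rounds $T+1,\dots,T+M$ and arm 1 at all other rounds. Assumption 2.1 holds with the bounded function $R(t)=\frac M2\mathbf 1\{t>T\}$, and the first solution of (5) is $T$ for every $M$.

With a probability $q>0$ that does not depend on $M$, we have $L_t(0)=(X_1+\dots+X_t)^2/(2t)<\beta_{t,\delta}$ for all $t\le T$. Pulling arm 2 leaves $L_t$ unchanged, and $0$ lies in the closure of both alternatives. On this event, neither alternative is rejected up to round $T+M$. Thus $\mathbb E[\tau_{\mathrm{llr}}]$ and $\mathbb E[\tau_p]$ are at least $qM$, which exceeds $T+2$ for large $M$.

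## 3 Elimination in the sampling rule

The sampling rules of [1, Section 3] keep separate sets of active pieces, with a larger threshold $\alpha_{t,\delta}$ and resets at times $r_j:=r_0^{2^j}$, where $r_0\ge2$. Let $\mathcal P_t^{\mathrm{smp}}\subseteq\mathcal P$ be this set for the correct answer. For $j\ge1$ and $r_j\le t<r_{j+1}$, it omits the pieces that were tested and reached the threshold at some round $s\in[r_{j-1},t]$.

Since $r_{j+1}=r_{j-1}^4$, both the full and the selective version have the following property, which is all we use. For $t\ge r_1$,

$$
p\notin\mathcal P_t^{\mathrm{smp}}\ \Longrightarrow\ \inf_{\lambda\in\Lambda_p}L_s(\lambda)\ge\alpha_{s,\delta}\ \text{ for some $s$ with } r_0\le s\le t\le s^4. \tag{9}
$$

We allow any threshold such that

$$
\sqrt{\alpha_{s,\delta}}\ge a_t+2b_t\qquad\text{whenever } r_0\le s\le t\le s^4. \tag{10}
$$

One can take $\alpha_{s,\delta}=\max_{s\le t\le s^4}(a_t+2b_t)^2$, which needs no hypothesis on the shape of $\beta$. The threshold chosen in [1] also satisfies (10) (Appendix B.1).

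### 3.1 Properties

**Assumption 3.1** ([1, Assumption 3.1]). *There is a sub-linear function $R\ge0$ such that for every $t$, on $E_t$,*

$$
\min_{p\in\mathcal P_t^{\mathrm{smp}}}H_p(N_t)\ \ge\ \max_{\omega\in\Delta_K}\sum_{s=1}^t\ \min_{p\in\mathcal P_{s-1}^{\mathrm{smp}}}H_p(\omega)-R(t),
$$

*where an empty minimum is $+\infty$.*

**Theorem 3.2.** *Suppose that (9), (10) and Assumption 3.1 hold, and let $R'(t):=R(t)+r_1H^\star\mathbf 1\{t<r_1\}$. Then, with $R'$ in place of $R$, inequality (4) holds on $E_t$ at every round at which the algorithm has not stopped, and all conclusions of Theorem 2.2 hold.*

The proof is in Appendix B.2. This recovers [1, Theorem 3.2], whose proof also obtains (4) at the rounds before stopping (see [1, Lemma E.3]), with the larger function $R+r_1H^\star$.

## 4 Conclusion

The piece elimination theorem follows from comparing the distances between $\theta$ and the pieces with the two radii $b_t$ and $a_t+b_t$, and then counting the rounds at which the comparison is unavailable. The same argument covers LLR stopping, both elimination rules, and elimination at sampling. We have not revisited the separate question of which algorithms satisfy Assumptions 2.1 and 3.1, which is treated in [1, Appendix F].

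# Appendix

## A Proofs of Section 2

### A.1 Proof of Theorem 2.2

**Lemma A.1.** *For any sampling rule, the following hold on $E_t$.*

*(i) If $H_\Lambda(N_t)\ge b_t^2$, then $i^\star(\hat\theta_t)=i^\star(\theta)$.*

*(ii) If $H_S(N_t)\ge(a_t+b_t)^2$, then $S$ is rejected at round $t$.*

*Proof.* By (2), $\|\hat\theta_t-\theta\|_t<b_t$. In case (i), (1) then gives $\hat\theta_t\notin\Lambda$. In case (ii), every $\lambda\in S$ satisfies $\sqrt{L_t(\lambda)}\ge\|\lambda-\theta\|_t-\|\hat\theta_t-\theta\|_t\ge a_t$. ∎

*Proof of Theorem 2.2.* Fix a round $t$ at which $E_t$ holds.

If (5) holds, then $H_\Lambda(N_t)\ge(a_t+b_t)^2$ by (4). By the lemma, the empirical answer is correct and $\Lambda$ is rejected, along with each of its pieces. Hence $\tau_{\mathrm{llr}}\le t$ and $\tau_p\le t$.

Suppose instead that (6) holds. By (4), $N_t/t$ is feasible in the definition of $h_p(t)$, so $H_p(N_t)\ge t\,h_p(t)\ge(a_t+b_t)^2$, and $\Lambda_p$ is rejected by (ii). If the piece is still active, it is also tested. This is automatic under full elimination. Under selective elimination it follows from (i), since $t\ge G(t)$ and (4) give $H_\Lambda(N_t)\ge b_t^2$. Hence $\tau_p\le t$.

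Every round before $\tau_p$ is therefore counted by $n_p$ or by $Z$, and every round before $\tau_p$ or $\tau_{\mathrm{llr}}$ is counted by $n$ or by $Z$. This proves (7). Finally, $\mathbb E[Z]\le\sum_{t\ge1}t^{-2}=\pi^2/6<2$, while $1+n\le\bar t$ and $1+n_p\le\bar t_p$. This proves (8). ∎

### A.2 Constrained parameters

Theorem 2.2 also holds when the parameters are restricted to a convex set $\mathcal M$ and $\hat\theta_t$ maximizes the likelihood over $\mathcal M$. Indeed, for $\lambda\in\mathcal M$ there is a real number $c$ such that

$$
L_t\big(\hat\theta_t+u(\lambda-\hat\theta_t)\big)=cu+u^2\|\lambda-\hat\theta_t\|_t^2 .
$$

This is nonnegative for $u\in[0,1]$, so $c\ge0$. Taking $u=1$ gives $L_t(\lambda)\ge\|\lambda-\hat\theta_t\|_t^2$, which is the only direction of (2) used in Lemma A.1.

## B Proofs of Section 3

### B.1 On condition (10)

Assumption E.1 of [1] requires, for constants $0<c_1\le c_2$ and all $t$ and $\delta$, that

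$$
\ell(1/\delta)+c_1\log t\le\beta_{t,\delta}\le\ell(1/\delta)+c_2\log t,
$$

where $\ell(x^u)\le u\,\ell(x)$ for $u\ge2$ and $x\ge x_0$. As in the proof of [1, Lemma E.2], $\ell$ is taken to be nondecreasing. It is positive because $\ell(1/\delta)=\beta_{1,\delta}$. The choices made in [1] are $r_0=\max\{2,\sqrt{x_0}\}$ and

$$
\sqrt{\alpha_{s,\delta}}=\sqrt{a_s^2+(4c_2-c_1)\log s}+4\sqrt{c_2/c_1}\;b_s .
$$

For $r_0\le s\le t\le s^4$, we have $s^2\ge x_0$ and

$$
a_t^2\le\ell(1/\delta)+4c_2\log s\le a_s^2+(4c_2-c_1)\log s,
$$

$$
b_t^2\le\ell(s^8)+4c_2\log s\le4\ell(s^2)+4c_2\log s\le4(c_2/c_1)\,b_s^2 .
$$

Taking square roots gives (10).

### B.2 Proof of Theorem 3.2

*Proof.* Fix a round $t$ at which $E_t$ holds. We claim that

$$
H_\Lambda(N_t)\ge tH^\star-R'(t)\qquad\text{or}\qquad H_\Lambda(N_t)\ge(a_t+b_t)^2. \tag{11}
$$

For $t<r_1$, the first inequality holds because its right-hand side is negative. For $t\ge r_1$, choose $p\in\mathcal P$ with $H_p(N_t)=H_\Lambda(N_t)$.

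If $p\in\mathcal P_t^{\mathrm{smp}}$, evaluate the sum in Assumption 3.1 at a maximizer $\omega$ of $H_\Lambda$. Every summand is at least $H^\star$, which gives the first inequality. Otherwise, take $s$ from (9). By (2), $E_t$ and (10), every $\lambda\in\Lambda_p$ satisfies

$$
\|\lambda-\theta\|_t\ \ge\ \|\lambda-\theta\|_s\ \ge\ \|\lambda-\hat\theta_s\|_s-\|\hat\theta_s-\theta\|_s\ \ge\ \sqrt{\alpha_{s,\delta}}-b_t\ \ge\ a_t+b_t,
$$

which gives the second inequality. This proves (11).

When the second inequality holds, Lemma A.1 shows that $\tau_{\mathrm{llr}}\le t$ and that every piece in $\mathcal P$ is eliminated by round $t$, so the algorithm has stopped. In all other cases, (4) holds at round $t$ with $R'$, and the proof of Theorem 2.2 applies to that round. Either way, with $R'$ in place of $R$, (5) implies $\tau_{\mathrm{llr}}\le t$ and $\tau_p\le t$, while (6) implies $\tau_p\le t$, for every $p\in\mathcal P$. The count that gives (7) and (8) is unchanged. ∎
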